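# On the Termination Problem for Higher-Order Functions with Probabilistic Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic higher-order recursion schemes (PHORS) have functions, recursion and random choice, but no infinite data types. Almost sure termination of a complete PHORS program is known to be $\Pi^0_2$-complete at every order from 2 on. We study termination of *functions*. A function is called total if it terminates almost surely on all total arguments. We determine the complexity of totality at every order. If arguments may use arbitrary real probabilities, it is $\Pi^0_2$-complete at order 2 and $\Pi^1_{n-2}$-complete at order $n\ge3$. If they use rational probabilities, it is $\Pi^0_{n+1}$-complete at order $n\ge2$. The lower bounds hold even for functions that make no random choice themselves. In the real case we also characterize the sets of coin biases for which a function of order $n\ge3$ can be total: they are exactly the $\Pi^1_{n-2}$ sets.

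## 1. Introduction

Higher-order model checking rests on the fact that simply typed recursive programs over finite data can be analyzed algorithmically. Kobayashi, Dal Lago and Grellois [KDG20] asked how much of this survives when a program interacts with a probabilistic environment. They introduced PHORS and proved that almost sure termination (AST) is undecidable at order 2. An appendix to the revised arXiv version shows that AST is $\Pi^0_2$-complete. This is also its complexity for first-order programs with integers [KK15], so higher orders seem to add nothing more.

These results concern complete programs, whose environment is written out in the code. A higher-order function is usually meant to work with arguments that are not known in advance. Consider the following OCaml function.

```
let rec agree f = if f() = f() then () else agree f
```

It terminates almost surely for *every* Boolean generator `f` that does. If a function takes something like `agree` as its argument, we want the same guarantee one level up. This leads to a definition by induction on types. A program of ground type is *total* if it is AST, and a function is total if it maps total arguments to total results. Reducibility proofs of AST use predicates of this shape [BDH17].

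A question of this kind occurs in [KDG20, Section 2]. To verify the function `determinize` for all success probabilities $p>0$, the authors build one complete program that tries every dyadic $p$, and then appeal to continuity. Can a question about all environments always be turned into a question about one complete program? If not, how hard is it?

The answer depends on which probabilities the environment may use. We speak of $\mathbb R$-totality if arguments may use arbitrary real probabilities, and of $\mathbb Q$-totality if they are ordinary PHORS with rational probabilities. The function being verified is always a finite rational PHORS.

| Order | No choice in function or arguments | $\mathbb Q$-totality | $\mathbb R$-totality |
|---|---|---|---|
| 1 | decidable | decidable | decidable |
| 2 | decidable | $\Pi^0_3$-complete | $\Pi^0_2$-complete |
| $n\ge3$ | decidable | $\Pi^0_{n+1}$-complete | $\Pi^1_{n-2}$-complete |
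| unbounded | decidable | true first-order arithmetic | true second-order arithmetic |

*Table 1. The complexity of totality. The decidable entries follow from [EY09] and [Pad96].*

The main difficulty is that a function can only sample its argument, and a PHORS has no numbers in which to record the results. Our construction is a statistical test. A function compares its argument with a reference function of the same type, running both under random timeouts. Some total argument passes all the comparisons if and only if the reference is total. In this way each order contributes a quantifier and a negation.

Our contributions are as follows.

1. Upper bounds for totality, including a compactness argument at order 2 (Section 2).
2. An order-2 PHORS that terminates almost surely on exactly a prescribed $\Pi^0_2$ set of coin biases (Section 3).
3. A construction that adds one quantifier at the cost of one order (Section 4).
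4. The classification in Table 1 and a characterization of termination sets (Section 5). Among the consequences, no sound effective proof system is complete for $\mathbb R$-totality at order 3, even relative to true arithmetic. There is also an order-5 function that is $\mathbb R$-total if and only if every real is constructible.

Section 6 discusses related work, and Section 7 concludes.

## 2. PHORS and Totality of Higher-Order Functions

Types are given by $\kappa::=\mathsf o\mid\kappa\to\kappa$. We put $\mathrm{order}(\mathsf o)=0$ and $\mathrm{order}(\kappa_1\to\kappa_2)=\max(\mathrm{order}(\kappa_1)+1,\mathrm{order}(\kappa_2))$.

A *scheme* is a finite set of typed non-terminals, each with a rule
$$F\,x_1\cdots x_k=t_L\oplus_p t_R .$$
Here $t_L,t_R$ are applicative terms of type $\mathsf o$ built from the parameters, the non-terminals, and the constants $\mathsf e$ (termination) and $\Omega$ (divergence). A fully applied non-terminal at the head of a term is rewritten, call-by-name, to the left alternative with probability $p$ and to the right one otherwise. For closed $t:\mathsf o$, we write $\Pr(t)$ for the probability of reaching $\mathsf e$.

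We write $\oplus$ for $\oplus_{1/2}$ and allow rules without a choice. Nested choices and $\lambda$-abstractions abbreviate auxiliary non-terminals. Terms over different schemes are combined by taking the disjoint union of their rules.

For $K\in\{\mathbb Q,\mathbb R\}$, a *$K$-term* is a closed term over a scheme whose probabilities lie in $K$. A *program of order $n$* is a $\mathbb Q$-term whose non-terminals have order at most $n$. Its type then also has order at most $n$.

**Definition 2.1 (Totality).** A $K$-term $t:\mathsf o$ is *$K$-total* if $\Pr(t)=1$. A $K$-term $t:\kappa_1\to\kappa_2$ is $K$-total if $t\,s$ is $K$-total for every $K$-total $s:\kappa_1$.

We omit $K$ when it is fixed. Let $\mathsf C=\mathsf o\to\mathsf o\to\mathsf o$, let $\langle p\rangle=\lambda xy.\,x\oplus_p y$, and let $I=\lambda x.x:\mathsf o\to\mathsf o$. We use three basic facts.

**(F1) Exits.** Let $t:\mathsf o$ have free variables $\vec x$ of type $\mathsf o$. A run of $t$ reaches $\mathsf e$, reaches some $x_i$, or diverges. We call $\mathsf e$ and the $x_i$ its *exits*. A run of $[\vec s/\vec x]t$ consists of a run of $t$, followed by a run of $s_i$ if the exit was $x_i$. Hence a closed term of type $\mathsf o^a\to\mathsf o$ is total if and only if its exit probabilities sum to 1.

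**(F2) Replacement.** Interpret $\mathsf o$ as $[0,1]$, $\mathsf e$ as 1, $\Omega$ as 0, choice as convex combination, and recursion as least fixpoint. All terms denote monotone functions, and a closed $t:\mathsf o$ denotes $\Pr(t)$ [KDG20, Section 4.2]. The proof there does not use rationality. Thus replacing a subterm by one with a larger denotation cannot decrease $\Pr$. Replacing it by one with the same denotation preserves all exit probabilities. By (F1), the denotation of a closed term of type $\mathsf o^a\to\mathsf o$ is determined by its exit probabilities.

**(F3) Semicontinuity.** If a term contains $\langle p_1\rangle,\dots,\langle p_m\rangle$, its probability of reaching a given set of exits is lower semicontinuous in $\vec p\in[0,1]^m$. Indeed, it is a sum over finite runs of non-negative continuous functions.

A *chooser* is a closed term $f:\mathsf C$. We write $L_f$ and $R_f$ for the probabilities that $f\,x\,y$ reaches $x$ and $y$. A chooser is a *coin*, with *bias* $L_f$, if $L_f+R_f=1$. A total chooser that is not a coin reaches $\mathsf e$ with positive probability, and we say that it *leaks*.

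**Definition 2.2.** The *termination set* of a program $t:\mathsf C^m\to\kappa$ is
$$\{\vec p\in[0,1]^m\mid t\,\langle p_1\rangle\cdots\langle p_m\rangle\text{ is }\mathbb R\text{-total}\}.$$

**Example 2.3.** The function `agree` becomes
$$\mathit{Agree}\,f=f\,(f\,\mathsf e\,(\mathit{Agree}\,f))\,(f\,(\mathit{Agree}\,f)\,\mathsf e).$$
It is total, since it repeats with probability $2L_fR_f\le\frac12$. The function defined by $D\,f=f\,\mathsf e\,(D\,f)$, which models `determinize`, has termination set $(0,1]$.

All hierarchies in this paper are the effective ones. A subset of $[0,1]^m$ is *effectively open* if it is the intersection of the cube with a recursively enumerable union of rational open boxes. It is $\Pi^0_2$ if it is the intersection of a uniform sequence of effectively open sets. The $\Sigma^1_1$ sets are the projections of $\Pi^0_2$ sets along one coordinate. The $\Pi^1_j$ sets are the complements of $\Sigma^1_j$ sets, and the $\Sigma^1_{j+1}$ sets are the projections of $\Pi^1_j$ sets. These agree with the usual definitions [Mos09], because Baire space is effectively homeomorphic to the $\Pi^0_2$ set of irrationals in $[0,1]$.

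**Proposition 2.4 (Upper bounds).** Consider types of order at most $n$.

1. For $n\ge1$, $\mathbb Q$-totality is $\Pi^0_{n+1}$.
2. As a condition on a term and its real probabilities, $\mathbb R$-totality is $\Pi^0_2$ for $n\le2$ and $\Pi^1_{n-2}$ for $n\ge3$.

*Proof.* We have $\Pr(t)=1$ if and only if, for every $j\ge1$, there is $N$ such that $t$ terminates within $N$ steps with probability greater than $1-1/j$. This condition is $\Pi^0_2$. At order 1 it suffices to test $t\,\mathsf e\cdots\mathsf e$. In general, totality of $t$ says
$$\forall\vec s\;\bigl(\text{all }s_i\text{ are total}\ \Rightarrow\ \Pr(t\,\vec s)=1\bigr).\tag{1}$$
For $K=\mathbb Q$ the quantifier ranges over finite codes, so induction gives the first claim.

Let $K=\mathbb R$ and $n=2$. By (F1) and (F2), each total argument is determined by a probability vector on its exits, and every such vector occurs. The tuples $\xi$ of these vectors form a compact product of simplices. Count a call to an argument as one step, and let $P_N(\xi)$ be the probability of termination within $N$ steps. It increases with $N$ and is a polynomial in $\xi$ and the probabilities of $t$. By compactness, $t$ is total if and only if
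$$\forall j\ge1\ \exists N\ \ \min_\xi P_N(\xi)>1-1/j .$$
The minimum is computable from the probabilities of $t$, so this condition is $\Pi^0_2$. For $n\ge3$, use induction and (1), whose quantifier now ranges over finite codes and tuples of reals. ∎

**Remark 2.5.** If neither functions nor arguments may use choice, totality is decidable. The finite monotone model over $\{0,1\}$ lets us replace a term by an equivalent recursion-free term over $\mathsf e,\Omega$. Padovani [Pad96] shows that, at each type, one can compute representatives of the finitely many observational equivalence classes of such terms. Condition (1) can then be checked by induction on types.

## 3. Prescribing Termination at Order 2

Given a $\Pi^0_2$ set $A$, we construct a function that terminates almost surely exactly when the biases of its coins lie in $A$.

### 3.1 Arithmetic on Coins

Call a chooser *regular* if it is total and $L_f,R_f>0$. The *log-odds* of a regular coin are $\ell(f)=\log_2(L_f/R_f)$, so that
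$$R_f=\frac1{1+2^{\ell(f)}}\le2^{-\ell(f)}.\tag{2}$$
Let $\mathit{Zero}=\langle\frac12\rangle$ and $\mathit{One}=\langle\frac23\rangle$, whose log-odds are 0 and 1. Define
$$\begin{aligned}
\mathit{Add}\,f\,g\,x\,y&=f\,\bigl(g\,x\,(\mathit{Add}\,f\,g\,x\,y)\bigr)\,\bigl(g\,(\mathit{Add}\,f\,g\,x\,y)\,y\bigr),\\
\mathit{Neg}\,f\,x\,y&=f\,y\,x,\\
\mathit{Mix}\,f\,x\,y&=(f\,x\,y)\oplus(x\oplus y).
\end{aligned}$$
The first rule is the multiplication of odds from [KDG20, Appendix C].

**Lemma 3.1.** Regular choosers are closed under $\mathit{Add}$ and $\mathit{Neg}$. So are regular coins, and on them these operations add and negate log-odds. If $f$ is total, then $\mathit{Mix}\,f$ is regular. If $f$ is a coin of bias $p$, then $\mathit{Mix}\,f$ is a coin with log-odds
$$\varphi(p)=\log_2\frac{1+2p}{3-2p}.$$

*Proof.* One attempt of $\mathit{Add}$ reaches $x$ with probability $L_fL_g>0$ and $y$ with probability $R_fR_g>0$. Otherwise it almost surely repeats or leaks. Hence an exit is reached almost surely, and the ratio between the probabilities of $x$ and $y$ is $L_fL_g/(R_fR_g)$. The other claims are immediate. ∎

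We write $f+g$ and $-f$ for these operations, and use integer linear combinations of choosers as terms. Every call of $f+g$ begins with a call of $f$.

**Lemma 3.2.** From a $\Pi^0_2$ definition of $A\subseteq[0,1]^M$ one can compute expressions
$$P_h(i,\vec v)=P_{h,0}(i,\vec v)+\sum_{j=1}^MP_{h,j}(i,\vec v)\,\varphi(p_j)\qquad(1\le h\le H),$$
where the $P_{h,j}$ are integer polynomials, such that
$$\vec p\in A\iff\forall i\in\mathbb N\ \exists\vec v\in\mathbb N^l\ \bigwedge_{h}P_h(i,\vec v)<0 .$$

*Proof.* Write $A=\bigcap_iO_i$ with $O_i$ uniformly effectively open. The map $\varphi$ is a computable increasing bijection from $(-\frac12,\frac32)$ to $\mathbb R$. So there is a recursively enumerable set of integer tuples $(i,N,\vec a,\vec a')$ such that $\vec p\in O_i$ if and only if one of the tuples beginning with $i$ satisfies $a_j<N\varphi(p_j)<a'_j$ for all $j$.

By the Davis–Putnam–Robinson–Matiyasevich theorem, every recursively enumerable set is, effectively, the set of parameters for which some polynomial equation $D=0$ has a solution in natural numbers [Mat93]. Apply this to the set of tuples, replace $D=0$ by $D^2-1<0$, and write integer variables as differences of natural ones. ∎

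### 3.2 Construction of the Order-2 Program $W_2$

Fix a $\Pi^0_2$ set $A\subseteq[0,1]^M$ with $M\ge1$. The program $W_2$ takes choosers $\vec f=f_1,\dots,f_{M-1}$ and $g=f_M$, a callback $c:\mathsf o\to\mathsf o$, and a continuation $z:\mathsf o$. It chooses $i$ once and then searches for $\vec v$ in stages of increasing accuracy. It invokes $c$ at the start of every stage.

As in [KDG20, Section 3.2], we evaluate polynomials by keeping a table of monomials. Take a finite set of monomials in $(i,\vec v)$ that contains 1 and those of all $P_{h,j}$, and is closed under divisors. A *table* $\vec b$ has a chooser $b_{\mu,j}$ for each of these monomials $\mu$ and each $0\le j\le M$. Put $\varphi_0=1$ and $\varphi_j=\varphi(p_j)$ for $j\ge1$. The table *represents $(i,\vec v)$ at scale $S$* if
$$\ell(b_{\mu,j})=S\,\mu(i,\vec v)\,\varphi_j .$$

Integer linear combinations of the entries give the following operations:

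- $\mathit{Inc}_u\vec b$ increments the variable $u$, by the binomial theorem;
- $2\vec b$ doubles the scale;
- $P_h[\vec b]$ is a coin with log-odds $S\,P_h(i,\vec v)$.

The initial table $\vec b_0$ has $b_{1,0}=\mathit{One}$, has $b_{1,j}=\mathit{Mix}\,f_j$ for $j\ge1$, and has $\mathit{Zero}$ elsewhere. If the $f_j$ are coins with biases $p_j$, it represents $(0,\vec0)$ at scale 1.

The rules follow. The parameters $g,c,z$ are passed along unchanged and are not displayed.
$$\begin{aligned}
W_2\,\vec f\,g\,c\,z&=\mathit{Outer}\,\vec b_0\\
\mathit{Outer}\,\vec b&=\mathit{Stage}\,\vec b\,(4\,\mathit{One})\ \oplus_{1/4}\ \mathit{Outer}\,(\mathit{Inc}_i\vec b)\\
\mathit{Stage}\,\vec b\,d&=c\,(g\,w\,w),\quad\text{where }w=\mathit{Inner}\,\vec b\,d\,\bigl(\mathit{Stage}\,(2\vec b)\,(d+\mathit{One})\bigr)\\
\mathit{Inner}\,\vec b\,d\,y&=\mathit{Check}\,\vec b\,d\,y\ \oplus\ \bigl(\mathit{Inner}\,(\mathit{Inc}_{v_1}\vec b)\,d\,y\oplus\cdots\oplus\mathit{Inner}\,(\mathit{Inc}_{v_l}\vec b)\,d\,y\bigr)\\
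\mathit{Check}\,\vec b\,d\,y&=(P_1[\vec b]+d)\,y\,\bigl(\cdots\bigl((P_H[\vec b]+d)\,y\,z\bigr)\cdots\bigr)
\end{aligned}$$
All parameters have order at most 1, so $W_2$ has order 2.

**Lemma 3.3.** Let $\vec f,g,c$ be total, and consider a run of $W_2\,\vec f\,g\,c\,z$ with $z$ a variable.

1. The first stage is reached almost surely. Each stage almost surely ends in the next stage, in $z$, or in $\mathsf e$.
2. If $g$ leaks, or if $\vec f,g$ are coins whose bias vector is in $A$, then there are almost surely finitely many stages.
3. If $\vec f,g$ are coins whose bias vector is not in $A$, then $\Pr(W_2\,\vec f\,g\,I\,\mathsf e)<1$.

*Proof.* The loops $\mathit{Outer}$ and $\mathit{Inner}$ stop almost surely, and all table entries are regular by Lemma 3.1. This proves (1). If $g$ leaks, the call $g\,w\,w$ makes each stage the last with probability bounded away from zero.

Now let $\vec f,g$ be coins. Each $i$ is chosen with positive probability. In stage $s=0,1,\dots$, the loop $\mathit{Inner}$ chooses each $\vec v$ with a positive probability that does not depend on $s$. The coins in $\mathit{Check}$ then have log-odds
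$$2^sP_h(i,\vec v)+s+4,$$
and $z$ is reached if and only if they all choose the right branch.

If the bias vector is in $A$, then for the chosen $i$ some $\vec v$ makes all these log-odds tend to $-\infty$. Every sufficiently late stage is therefore the last with probability bounded away from zero. This proves (2).

Otherwise there is an $i$ such that every $\vec v$ has some $P_h(i,\vec v)\ge0$. Given this $i$, inequality (2) bounds the probability of ever reaching $z$ by $\sum_s2^{-s-4}=\frac18$. With $c=I$ there is no other way to terminate. ∎

## 4. Increasing the Order

Fix $K$, and let $B_K$ be the set of biases of coins that are $K$-terms. Fix $n\ge2$, $m\ge0$ and a $\Pi^0_2$ set $A\subseteq[0,1]^{m+n-1}$. For $2\le k\le n$, put $m_k=m+n-k$ and define $X_k\subseteq B_K^{m_k}$ by
$$\begin{aligned}
\vec p\in X_2&\iff\forall q\in B_K\ \ (\vec p,q)\in A,\\
\vec p\in X_{k+1}&\iff\forall q\in B_K\ \ (\vec p,q)\notin X_k .
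\end{aligned}\tag{3}$$
We construct order-$k$ programs $W_k$ that are total exactly when their parameter coins have biases in $X_k$. The programs do not depend on $K$.

### 4.1 Construction of $W_{k+1}$

Let $\mathsf N=(\mathsf o\to\mathsf o)\to\mathsf o\to\mathsf o$, and define
$$\kappa_2=\mathsf C\to\mathsf N,\qquad\kappa_{k+1}=\mathsf C\to\kappa_k\to\mathsf N .$$
The type $\kappa_k$ has order $k$, and $W_k$ will have type $\mathsf C^{m_k}\to\kappa_k$. We take $W_2$ from Section 3.2.

The function $W_{k+1}\vec f$ receives a chooser $g$ and a function $V:\kappa_k$. It treats $V$ as evidence that $W_k\,\vec f\,g$ is total, and stops when it finds fault with this evidence. We describe its parts in turn.

**Timeouts.** Let $r$ be a coin of bias $\tau$. The callback $r\,x$ jumps to $x$ with probability $\tau$ and continues otherwise. The following operation inserts an extra callback $u$ into a function $V:\kappa_k$:
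$$\mathit{Cut}_k\,V\,u\,\vec y\,c\,z=V\,\vec y\,(\lambda w.\,u\,(c\,w))\,z .$$
Here $\vec y$ stands for the one or two arguments that precede the callback.

**Experiments.** A total $V$ is only guaranteed to return on total arguments. For $k\ge3$ we want to try it on instances of $W_{k-1}$, which need not be total, so we insert timeouts into them. For $\vec f$ of length $m_k$, define
$$\begin{aligned}
\mathit{Run}_2\,\vec f\,V\,g\,r\,x\,y&=V\,g\,(r\,x)\,y,\\
\mathit{Run}_k\,\vec f\,V\,g\,r\,x\,y&=V\,g\,\bigl(\mathit{Cut}_{k-1}\,(W_{k-1}\,\vec f\,g)\,(r\,x)\bigr)\,(r\,x)\,y\qquad(k\ge3).
\end{aligned}$$
The exit $x$ signals a timeout, and the exit $y$ signals that $V$ has finished.

**Comparisons.** As in the comparison gadget of [KDG20, Section 3], we mix two choosers with their exits exchanged:
$$\mathit{Cmp}_k\,\vec f\,V\,g\,r\,x\,y=\Bigl(\mathit{Run}_k\,\vec f\,V\,g\,r\,x\,y\ \oplus\ \mathit{Run}_k\,\vec f\,(W_k\,\vec f)\,g\,r\,y\,x\Bigr)\oplus(x\oplus y).$$
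If both experiments are coins, with timeout probabilities $T_V$ and $T_W$, then the comparison is a coin of bias
$$\tfrac12+\tfrac14(T_V-T_W).\tag{4}$$

**Choosing an experiment.** We use the dyadic enumeration from [KDG20, Section 2]:
$$\begin{aligned}
\mathit{Avg}\,f\,g\,x\,y&=(f\,x\,y)\oplus(g\,x\,y),\\
\mathit{Dy}\,f\,g\,u&=u\,(\mathit{Avg}\,f\,g)\oplus\bigl(\mathit{Dy}\,f\,(\mathit{Avg}\,f\,g)\,u\oplus\mathit{Dy}\,(\mathit{Avg}\,f\,g)\,g\,u\bigr),\\
\mathit{Pick}\,u&=\mathit{Dy}\,\langle0\rangle\,\langle1\rangle\,\bigl(\lambda g.\,\mathit{Dy}\,\langle0\rangle\,\langle1\rangle\,(u\,g)\bigr).
\end{aligned}$$
Almost surely, $\mathit{Pick}\,u$ calls $u$ on two coins with dyadic biases in $(0,1)$. Every pair of such biases has positive probability.

**The main loop.** For $\vec f$ of length $m_{k+1}$, again omitting unchanged parameters, define
$$\begin{aligned}
W_{k+1}\,\vec f\,g\,V\,c\,z&=\mathit{Watch}\,(\lambda h.\,h+4\,\mathit{One}),\\
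\mathit{Watch}\,a&=c\,(g\,w\,w),
\end{aligned}$$
where
$$w=\mathit{Pick}\,\Bigl(\lambda g'r.\ a\,(\mathit{Cmp}_k\,\vec f\,g\,V\,g'\,r)\ \bigl(\mathit{Watch}\,(\lambda h.\,a\,(h+h)+\mathit{One})\bigr)\ z\Bigr).$$
A *stage* is one iteration of $\mathit{Watch}$. Let $a_s:\mathsf C\to\mathsf C$ be its parameter in stage $s$. By induction on $s$, the map $a_s$ preserves regularity, and every call of $a_s\,h$ begins with a call of $h$. For a regular coin $h$,
$$\ell(a_s\,h)=2^s\ell(h)+s+4 .\tag{5}$$

Every parameter of a non-terminal used by $W_{k+1}$ has order at most $k$. Thus $W_{k+1}$ is a program of order $k+1$. Neither $\mathsf e$ nor $\Omega$ occurs in its rules.

### 4.2 Correctness of the Construction

**Proposition 4.1.** Let $2\le k\le n$, and let $\vec f$ be a tuple of $m_k$ total choosers. All terms in the statement are $K$-terms.

**(a)** If $r$ is a coin of positive bias, then $\mathit{Cut}_k\,(W_k\,\vec f)\,(r\,\mathsf e)$ is total.

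**(b)** If $\vec f$ consists of coins whose bias vector is in $X_k$, then $W_k\,\vec f$ is total.

**(c)** If $\vec f$ consists of coins whose bias vector is not in $X_k$, then there is a coin $g$ such that $W_{k-1}\,\vec f\,g$ is total and
$$\Pr\bigl(W_k\,\vec f\,g\,(W_{k-1}\,\vec f\,g)\,I\,\mathsf e\bigr)<1 .$$
For $k=2$, the argument $W_{k-1}\,\vec f\,g$ and the assertion about it are omitted. In particular, $W_k\,\vec f$ is not total.

*Proof.* We use induction on $k$. For $k=2$, parts (b) and (c) follow from Lemma 3.3. For (a), each stage ends almost surely by Lemma 3.3(1), and begins with a jump to $\mathsf e$ of fixed positive probability.

Assume the claims up to $k$. We prove them for $k+1$.

*Step 1: experiments return.* Let $\vec f'$ be a tuple of $m_k$ total choosers. Let $V$ and $g'$ be total, and let $r$ be a coin of positive bias. We claim that
$$\mathit{Run}_k\,\vec f'\,V\,g'\,r\qquad\text{and}\qquad\mathit{Run}_k\,\vec f'\,(W_k\,\vec f')\,g'\,r$$
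are total choosers.

By (F1), we may put $x=y=\mathsf e$. All arguments passed to $V$ are then total, where for $k\ge3$ we use (a) for $k-1$. This settles the first term. The second behaves like $\mathit{Cut}_k\,(W_k\,\vec f')\,(r\,\mathsf e)$ applied to the same leading arguments, to $I$, and to $\mathsf e$. It terminates almost surely by (a) for $k$.

Consequently, when $\vec f,g,V,c$ are total, every comparison made by $W_{k+1}\,\vec f\,g\,V\,c\,z$ is a total chooser. It is regular because of the summand $x\oplus y$. So each stage almost surely ends in the next stage, in $z$, or in $\mathsf e$. Part (a) follows as for $k=2$.

*Step 2: proof of (c).* Let $\vec f$ have bias vector $\vec p\notin X_{k+1}$. By (3), there is a coin $g$ of bias $q$ with $(\vec p,q)\in X_k$. By (b) for $k$, the function $V=W_k\,\vec f\,g$ is total.

Every comparison now compares $V$ with itself. Nothing leaks, because our rules do not contain $\mathsf e$ and all supplied choosers are coins. By (4), every comparison is a fair coin. By (2) and (5), the probability of ever reaching $z$ is at most $\sum_s2^{-s-4}=\frac18$.

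*Step 3: proof of (b).* Let $\vec f$ have bias vector $\vec p\in X_{k+1}$, and let $g,V,c,z$ be total. By Step 1, it suffices to show that every sufficiently late stage is the last with probability bounded away from zero. This holds in each of the following cases.

- The chooser $g$ leaks. It is called in every stage.
- The comparison for some dyadic pair leaks. That pair is picked with a fixed positive probability, and $a_s$ then calls the comparison.
- The comparison for some dyadic pair is a coin of bias less than $\frac12$. For that pair, the log-odds in (5) tend to $-\infty$.

Suppose that none of these cases holds. We derive a contradiction.

The chooser $g$ is a coin, say of bias $q$. Put $\vec f'=(\vec f,g)$. For $(q',\tau)\in[0,1]^2$, let $T_V(q',\tau)$ be the probability that
$$\mathit{Run}_k\,\vec f'\,V\,\langle q'\rangle\,\langle\tau\rangle\,x\,y$$
reaches $x$. Define $T_W(q',\tau)$ likewise, with $W_k\,\vec f'$ in place of $V$. (These real coins serve only for the analysis. By (F2), they can be exchanged with any coins of the same biases.) Our supposition and (4) give
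$$T_V(q',\tau)\ge T_W(q',\tau)\qquad\text{for all dyadic }q',\tau\in(0,1).\tag{6}$$

Since $\vec p\in X_{k+1}$, we have $(\vec p,q)\notin X_k$. By (c) for $k$, there are a coin $g^*$, of bias $q^*$, and a number $\delta>0$ such that $U=W_{k-1}\,\vec f'\,g^*$ is total and
$$\Pr(W_k\,\vec f'\,g^*\,U\,I\,\mathsf e)=1-\delta .\tag{7}$$
For $k=2$, omit $U$ here and below.

At $\tau=0$, the callback $\langle\tau\rangle\,x$ denotes the identity. So the experiment on $V$ at $(q^*,0)$ behaves like $V\,g^*\,U\,I\,y$. Since $V$, $g^*$ and $U$ are total, it reaches $y$ or $\mathsf e$ with probability 1. By (F3), this probability exceeds $1-\delta/2$ on a relatively open neighborhood $O$ of $(q^*,0)$. Therefore
$$T_V<\delta/2\quad\text{on }O .$$

Choose a dyadic $\tau\in(0,1)$ with $(q^*,\tau)\in O$, and consider the experiment on $W_k\,\vec f'$ at this point. Its probability of reaching $y$ or $\mathsf e$ is its termination probability with $x=\Omega$ and $y=\mathsf e$. The denotation of $\langle\tau\rangle\,\Omega$ lies below the identity. By (F2) and (7), this probability is at most $1-\delta$. By Step 1, the experiment reaches some exit almost surely. Hence $T_W(q^*,\tau)\ge\delta$.

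By (F3) again, there is a dyadic $q'\in(0,1)$ with $(q',\tau)\in O$ and $T_W(q',\tau)>\delta/2$. This contradicts (6). ∎

## 5. The Complexity of Totality

By Proposition 4.1, for coins $\vec f$ with biases $\vec p$,
$$W_n\,\vec f\text{ is }K\text{-total}\iff\vec p\in X_n .\tag{8}$$
The program $W_n$ is computable from $n$, $m$ and a definition of $A$. It remains to choose $A$. Completeness below is with respect to computable many-one reductions.

### 5.1 Arguments with Real Probabilities

**Theorem 5.1.** A set $X\subseteq[0,1]^m$ is the termination set of a program of order 2 if and only if it is $\Pi^0_2$. For $n\ge3$, it is the termination set of a program of order $n$ if and only if it is $\Pi^1_{n-2}$. The program can be computed from a definition of $X$.

*Proof.* Necessity is Proposition 2.4. For sufficiency, note that $B_{\mathbb R}=[0,1]$. By taking $A$ independent of its last coordinate, we can make $X_2$ any $\Pi^0_2$ set. By (3), $X_{k+1}$ is the complement of the projection of $X_k$. Thus $X_3$ can be any $\Pi^1_1$ set and, inductively, $X_n$ any $\Pi^1_{n-2}$ set. Apply (8). ∎

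**Theorem 5.2.** $\mathbb R$-totality of programs of order $n$ is $\Pi^0_2$-complete for $n=2$ and $\Pi^1_{n-2}$-complete for $n\ge3$.

*Proof.* Let $S\subseteq\mathbb N$ belong to the class in question. For each $x$, the statement $x\in S$ defines, uniformly, a subset of the one-point space $[0,1]^0$. Theorem 5.1 gives a program that is total if and only if $x\in S$. The upper bound is Proposition 2.4. ∎

### 5.2 Arguments with Rational Probabilities

Here the quantifier in the definition of $X_2$ contributes a level of its own. To exploit it, we need to know more about $B_{\mathbb Q}$.

**Lemma 5.3.** Every element of $B_{\mathbb Q}$ is computable, and every computable $p\in[\frac18,\frac78]$ belongs to $B_{\mathbb Q}$.

*Proof.* The two exit probabilities of a coin can be approximated from below and sum to 1. This proves the first claim.

For the second, let $\pi$ be an algorithm for a partial function from $\mathbb N$ to $\{0,1\}$. Compute polynomials $D_0,D_1$ such that $D_j(i,\vec v)=0$ is solvable exactly when $\pi(i)=j$. Put $P_j=D_j^2-1$.

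Define a chooser $F_\pi\,x\,y$ by the rules of Section 3.2, with no input coins and without the calls to $c$ and $g$, replacing the last rule by
$$\mathit{Check}\,\vec b\,d\,w=(P_1[\vec b]+d)\,\bigl((P_0[\vec b]+d)\,w\,y\bigr)\,x .$$
It selects $i$ with probability $\frac14(\frac34)^i$. Let $\beta_i$ be its probability of reaching $x$, given $i$.

Suppose $\pi(i)$ is defined. As in Lemma 3.3, given $i$, the chooser reaches $x$ or $y$ almost surely, and $|\beta_i-\pi(i)|\le\frac18$. In that case $\beta_i$ can be computed to any precision from $\pi$ and $i$ by enumerating runs.

Put $\rho_0=p$ and $\rho_{i+1}=(4\rho_i-\beta_i)/3$. By Kleene's recursion theorem, there is an algorithm $\pi$ that does the following on input $i$. Using its own description, it approximates $\rho_i$ within $\frac1{10}$. It outputs 1 if the approximation is at least $\frac12$, and 0 otherwise. Only $\beta_0,\dots,\beta_{i-1}$ are needed, so $\pi$ is total by induction.

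We claim that $\rho_i\in[\frac18,\frac78]$ for all $i$. If this holds for $i$ and $\pi(i)=0$, then $\frac18\le\rho_i\le\frac35$ and $0\le\beta_i\le\frac18$. Hence $\frac18\le\rho_{i+1}\le\frac45$. The case $\pi(i)=1$ is symmetric. Finally,
$$p=\sum_{j<i}\tfrac14\left(\tfrac34\right)^j\beta_j+\left(\tfrac34\right)^i\rho_i .$$
Letting $i\to\infty$ shows that $F_\pi$ is a coin of bias $p$. ∎

Correcting inaccurate digits by later ones in a redundant base is an idea from analog-to-digital conversion [DDGV06]. The next lemma is a standard kind of index-set fact (see [CR98]), and we include a short proof.

**Lemma 5.4.** From an enumeration of a set $E\subseteq\mathbb N$ one can compute a definition of a nonempty set $Z(E)\subseteq[\frac14,\frac34]$ with effectively open complement, such that $Z(E)$ contains a computable real if and only if $E$ is infinite.

*Proof.* Fix a partial computable $\{0,1\}$-valued function $\psi$ with no total computable extension. Let $E_s$ be the part of $E$ enumerated in $s$ steps. Consider the sequences $\alpha\in\{0,1\}^{\mathbb N}$ such that $\alpha(j)=\psi(j)$ whenever $\psi(j)$ converges at a step $s$ with $|E_s|\le j$. They form a nonempty effectively closed class.

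If $E$ is finite, each member agrees with $\psi$ on all but finitely many points of its domain, and so is not computable. If $E$ is infinite, we compute a member as follows. On input $j$, wait until $|E_s|>j$. Output $\psi(j)$ if it has converged by then, and 0 otherwise.

Let $Z(E)$ be the image of this class under the computable embedding $\alpha\mapsto\frac14+\sum_j\alpha(j)3^{-j-1}$. ∎

**Theorem 5.5.** For $n\ge2$, $\mathbb Q$-totality of programs of order $n$ is $\Pi^0_{n+1}$-complete.

*Proof.* The upper bound is Proposition 2.4. Every $\Pi^0_{n+1}$ predicate has the form $S_n(x)$, where $S_2$ is $\Pi^0_3$ and
$$S_{k+1}(x,\vec y)\iff\forall y\ \neg S_k(x,\vec y,y).$$
Since infiniteness of a recursively enumerable set is $\Pi^0_2$-complete, there are uniformly enumerable sets $E_{x,\vec y,u}$ such that $S_2(x,\vec y)$ holds if and only if $E_{x,\vec y,u}$ is finite for every $u$.

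Put $\mathrm{dec}(p)=y$ for $2^{-y-1}<p\le2^{-y}$, and $\mathrm{dec}(0)=0$. Given $x$, take $m=0$ and
$$A=\bigl\{(\vec p,q)\ \big|\ \forall\vec y,u:\ \mathrm{dec}(\vec p)\ne\vec y\ \text{ or }\ q\notin Z(E_{x,\vec y,u})\bigr\}.$$
The condition after the quantifiers is a finite Boolean combination of effectively open conditions. So $A$ is $\Pi^0_2$, uniformly in $x$.

By Lemmas 5.3 and 5.4, we have $\vec p\in X_2$ if and only if $S_2(x,\mathrm{dec}(\vec p))$. The set $B_{\mathbb Q}$ contains all rationals in $[0,1]$, so $\mathrm{dec}$ maps it onto $\mathbb N$. Induction using (3) now shows that $\vec p\in X_k$ if and only if $S_k(x,\mathrm{dec}(\vec p))$. By (8), $W_n$ is $\mathbb Q$-total if and only if $S_n(x)$. ∎

### 5.3 Removing Choice from the Program

**Theorem 5.6.** From a program $t$ of order $n\ge2$ one can compute an order-$n$ program $t'$ without probabilistic choice such that, for both values of $K$, $t'$ is $K$-total if and only if $t$ is. Hence Theorems 5.2 and 5.5 hold for programs without choice.

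*Proof.* First implement all rational choices by finite-state loops of fair choices. Next give every non-terminal an extra first parameter $f:\mathsf C$, and replace $x\oplus y$ by $(f+(-f))\,x\,y$. This is von Neumann's procedure for removing bias [vN51], and it contains no choice. Write $t_f$ for the translated term, and define
$$t'\,f\,\vec y=f\,\bigl(f\,\mathsf e\,(t_f\,\vec y)\bigr)\,\bigl(f\,(t_f\,\vec y)\,\mathsf e\bigr).$$

For fair $f$ we have $\Pr(t'\,f\,\vec s)=\frac12+\frac12\Pr(t\,\vec s)$. So if $t'$ is total, then $t$ is total.

Conversely, let $t$, $f$ and $\vec s$ be total. If $f$ is not regular, then $t_f\,\vec s$ is reached with probability $2L_fR_f=0$, and $t'\,f\,\vec s$ terminates almost surely. If $f$ is regular, then $f+(-f)$ is total and has equal left and right probabilities. Its denotation is therefore
$$(x,y)\mapsto\varepsilon+(1-\varepsilon)\tfrac{x+y}2$$
for some $\varepsilon\in[0,1]$, which is at least $\frac{x+y}2$. By (F2), $\Pr(t_f\,\vec s)\ge\Pr(t\,\vec s)=1$. ∎

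### 5.4 Consequences

All our reductions and upper bounds are uniform in $n$, which gives the last row of Table 1.

**Corollary 5.7.** With no bound on the order, $\mathbb Q$-totality is many-one equivalent to true first-order arithmetic, and $\mathbb R$-totality is many-one equivalent to true second-order arithmetic.

We can now answer the question raised in the introduction.

**Corollary 5.8.**

1. At order 2, $\mathbb R$-totality reduces computably to AST of a complete order-2 PHORS.
2. Trying all rational programs as arguments is not such a reduction: some order-2 program is $\mathbb Q$-total but not $\mathbb R$-total.
3. At order 3, $\mathbb R$-totality is not recursively enumerable relative to true first-order arithmetic. In particular, it does not reduce to AST of complete programs. No sound effective proof system with an oracle for arithmetic is complete for it.

*Proof.* For (1), combine Proposition 2.4 with the $\Pi^0_2$-completeness of AST at order 2 [KDG20, Appendix C]. For (2), take $W_2$ with $A=[0,1]\setminus Z(\emptyset)$. For (3), a set that is enumerable relative to true arithmetic is $\Delta^1_1$, whereas a $\Pi^1_1$-complete set is not. ∎

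The last corollary uses the following classical facts [Jec03, Mos09]. The constructible reals form a $\Sigma^1_2$ set. Under $V=L$, there is a $\Delta^1_2$ subset of $[0,1]^2$ that is not Lebesgue measurable. All $\Pi^1_1$ sets are measurable. The truth of a $\Pi^1_2$ statement cannot be changed by forcing (Shoenfield).

**Corollary 5.9.**

1. There is an order-5 program without choice that, provably in ZFC, is $\mathbb R$-total if and only if every real is constructible. At order at most 4, forcing cannot change whether a program is $\mathbb R$-total.
2. Under $V=L$, some order-4 program has a non-measurable termination set. At order at most 3, all termination sets are measurable.

*Proof.* The statement that every real is constructible is $\Pi^1_3$. Apply Theorems 5.1 and 5.6, whose proofs take place in ZFC. The remaining claims follow from Theorem 5.1, Proposition 2.4 and the facts just listed. ∎

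## 6. Related Work

**Termination of PHORS.** The closest work is [KDG20]. We use its fixpoint semantics, its monomial tables, its comparison gadget and its dyadic enumeration. The use of Diophantine equations also originates there. Multiplication of odds and $\Pi^0_2$-completeness for complete programs appear in its Appendix C, whose proofs the authors attribute to ChatGPT. Decidable classes have been obtained from affine types [LMO22] and bounded exponentials [DFP26]. We know of no earlier classification of termination on all total arguments.

**Totality at higher types.** For the Kleene–Kreisel continuous functionals over the natural numbers, the complexity of totality is known to climb the analytical hierarchy with the type level [Kre59, Nor81]. The idea of checking a witness functional on a countable dense set goes back to Kreisel, and it guided Section 4. That theory starts from natural numbers and exact function values. In our setting the deterministic problem is decidable, and functions can only be sampled. We replace the dense set of total functionals by instances of a single program with timeouts, and exact checks by statistical comparisons.

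**Hardness of probabilistic verification.** AST of first-order programs with integers is $\Pi^0_2$-complete, also when quantified over all inputs [KK15]. For imperative programs there are proof rules that are complete relative to arithmetic [MS25]. Corollary 5.8 shows that this kind of completeness cannot extend to $\mathbb R$-totality at order 3. Hardness for $\Pi^1_1$ is known for finite expected running time under nondeterminism [MS24] and for model checking of a probabilistic higher-order fixpoint logic [MKT20]. Our results need neither nondeterminism nor a specification logic.

**Type systems.** Several type disciplines guarantee AST of higher-order programs [BDH17, DG17, DH26]. They give sufficient conditions. Our results describe the underlying semantic property in the case of PHORS.

## 7. Conclusion

We have determined, at every order, how hard it is to decide whether a PHORS function terminates almost surely on all total arguments. For complete programs the difficulty stops growing at order 2. For functions, each further order adds one quantifier alternation: over numbers for rational arguments, and over reals for real arguments. Randomness in the environment alone is enough to cause this.

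Our lower bounds use particular types of each order. A classification for each individual type remains open, and could identify interfaces for which compositional verification is easier.
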